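\documentclass[letterpaper,10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
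\newcommand{\fs}{\mathfrak s}
\newcommand{\fv}{\mathfrak v}
\newcommand{\fz}{\mathfrak z}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\title{An Internal Model Principle for Analytic Regulators and Arbitrary Periodic Steady-State Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under unstructured perturbations of a nonlinear plant, a smooth finite-dimensional regulator cannot in general keep the regulation error at zero. A linear internal model, however, keeps finitely many of its harmonics at zero. We ask which regulators can preserve \emph{any} exact property of the steady-state output. We answer this question for analytic, strongly accessible regulators operating at an exponentially stable periodic steady state that is contractible in the regulator's state space. To such a regulator we attach a finite list of poles, computed from Lie brackets at one arbitrary point. We prove that the regulator achieves some exact property robustly if and only if one of its poles is a harmonic of the exosystem, the zeroth included. We also give a formula, independent of the plant, for the number of constraints that it enforces. Finally, we classify the underlying mechanisms. In local coordinates, the regulator must contain either an integrator or oscillator, possibly twisted by a semisimple algebra of singular matrices, or a system on a rank-deficient homogeneous space of a semisimple group. Some of these regulators achieve exact properties robustly although they contain no linear internal model in any coordinates.
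\end{abstract}

\section{Introduction}

\subsection{Problem Overview}
Let a plant with state $x_p\in\R^{n_p}$, input $u\in\R^{n_u}$ and measured output $y\in\R^m$ be driven by an exosystem,
\begin{equation}\label{plant}
\dot w=s(w),\quad \dot x_p=f_p(w,x_p,u),\quad y=h_p(w,x_p),
\end{equation}
and let the loop be closed by a regulator of order $n$,
\begin{equation}\label{reg}
\dot z=f(z,y),\qquad u=h_c(z,y).
\end{equation}
The regulation error $e\in\R^{n_e}$, when there is one, is a part of $y$. We study what the steady-state output is guaranteed to satisfy when $(f_p,h_p)$ undergoes small but otherwise arbitrary perturbations, and what this requires of $f$.

For linear systems the answer is the \emph{internal model principle} \cite{FW,Davison}. A stabilizing regulator keeps $e$ at zero under perturbations precisely when it contains suitably many copies of the modes of the exosystem, driven by $e$. Necessary conditions for nonlinear systems were obtained in \cite{HW,IB,BI,Sontag03}, and nonlinear internal models achieving $e\to0$ for a given minimum-phase plant were constructed in \cite{MPI}. In all these works the goal is a vanishing error.

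This goal is fragile. Following a conjecture made in \cite{BAMP}, Bin, Astolfi and Marconi \cite{BAM} exhibited a plant for which no $\cC^1$ finite-dimensional regulator attains it under unstructured perturbations. They proposed to study instead the robustness of arbitrary \emph{steady-state properties}. They also showed that a linear internal model
\begin{equation}\label{lim}
\dot\eta=\Phi\eta+Ge
\end{equation}
robustly cancels the harmonics of $e$ that belong to the spectrum of $\Phi$, whatever the nonlinearities of the plant (see also \cite{AP,APM}). They later proved that a Luenberger-type regulator achieving robust asymptotic regulation is linear on its attractor, if the latter is star-shaped \cite{Star}.

These results might suggest that robust exactness always comes from a linear unit. To decide this, one needs a converse that does not fix the goal in advance. The question addressed here is therefore the following: \emph{which regulators robustly achieve an exact steady-state property, of whatever kind, and how many constraints do they enforce?}

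\subsection{A Motivating Example}\label{s.example}
Let $v_1,v_2,v_3$ be the standard basis of $\R^3$, let $b=v_2+v_3$, and consider the plant $\dot e=w_1+u$ with the regulator
\begin{equation}\label{screw}
\dot z=(v_3+e\,v_1)\times z+b\,e,\qquad u=-e-b^\top z.
\end{equation}
For $w=0$ the derivative of $e^2+|z|^2$ is $-2e^2$, and LaSalle's principle shows that the linearization at the origin is Hurwitz. A small $T$-periodic disturbance thus produces an exponentially stable $T$-periodic steady state.

Without the term $e\,v_1\times z$, the regulator has the form \eqref{lim} with spectrum $\{0,\pm i\}$. With that term, no nonconstant smooth function of $z$ obeys a linear equation driven by a function of $e$ (Example~\ref{ex.screw}). Nevertheless, an exact property survives. For each input $e(\cdot)$, the map $z(0)\mapsto z(T)$ is a rigid motion of $\R^3$. It has a fixed point only if its translation along the rotation axis vanishes. This is one scalar equation on $e(\cdot)$. It holds at every periodic steady state, for every perturbed plant and every period. At an equilibrium, multiplying \eqref{screw} by $(v_3+ev_1)^\top$ gives simply $e=0$.

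Thus, the fact that every rotation of $\R^3$ has an axis can do the work of an integrator. A general internal model principle has to account for mechanisms of this kind.

\subsection{Contributions and Organization of the Paper}
We consider analytic, strongly accessible regulators at an exponentially stable $T$-periodic steady state whose $z$-component is contractible in the regulator's state space. The plant may have any relative degree, zero dynamics and number of channels. In this setting we obtain the following results.
\begin{enumerate}
\item We define the \emph{poles} of a nonlinear regulator. The regulator robustly achieves some exact property if and only if it has a pole in $(2\pi i/T)\Z$. Enforcing $k$ constraints takes at least $k$ such poles, and the exact number of constraints depends only on $f$ and $T$ (Theorem~\ref{t.count}).
\item We classify the regulators having such a pole. They are those that are locally cascades containing a unit of one of two explicit types (Theorem~\ref{t.imp}). Integrators and harmonic oscillators are the commutative members of the list.
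\item We characterize the regulators that remain exact when the period is uncertain, and those that enforce as many constraints as they have states (Corollaries~\ref{c.period} and~\ref{c.group}).
\end{enumerate}
To our knowledge, this is the first necessary and sufficient internal model condition covering all exact properties of the periodic output at once.

The proofs use several known ideas. Lemma~\ref{l.transport} adapts the construction of the holonomy bundle \cite{KN}, and Lemma~\ref{l.generic} rests on Sontag's universal nonsingular controls \cite{Sontag92}. The passage from subalgebras to cascades is classical \cite{GS,Krener}, as is the theory of primitive Lie algebras \cite{Draisma,MT,Shnider}. Our definition of poles resembles that of the fixed modes of decentralized control \cite{WD}. The two noncommutative mechanisms have geometric antecedents in Margulis' displacement invariant \cite{Margulis} and in the theorem of Hopf and Samelson on homogeneous spaces \cite{HS}.

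Section~\ref{s.prel} collects preliminaries, and Section~\ref{s.frame} defines exact properties and poles. Section~\ref{s.count} counts the robust constraints, and Section~\ref{s.class} gives the classification. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{s.prel}

\subsection{Notation and Basic Definitions}
For $0\le r\le\infty$, we denote by $\cC^r_T$ the space of $T$-periodic $\cC^r$ functions $\R\to\R^m$ with its usual topology. Smooth means $\cC^\infty$, and analytic means real analytic. The Jacobian of a vector field $X$ is $DX$, and $\ad X(Y)=[X,Y]=DY\,X-DX\,Y$.

A Lie algebra $L$ of analytic vector fields near $0\in\R^d$ is \emph{transitive} if its values at $0$ span $\R^d$. Its \emph{isotropy subalgebra} is $L_0=\{Y\in L: Y(0)=0\}$. A transitive algebra is \emph{primitive} if $L_0$ is a maximal subalgebra. Two elementary facts about transitive algebras are used below. First, for $Y\in L_0$ the matrix $DY(0)$ represents $-\ad Y$ on $L/L_0\simeq\R^d$. Second, bracketing a nonzero member of $L_0$ with a suitable member of $L$ lowers its order of vanishing by one. Hence $L_0$ contains no nonzero ideal of $L$.

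\subsection{Analytic Systems and Lie Algebras}
For a system $\dot z=f(z,y)$ we write $f_y=f(\cdot,y)$. Let $\fl$ be the Lie algebra generated by the pairs $(1,f_y)$, $y\in\R^m$, under the bracket
\[
[(\tau,X),(\sigma,Y)]=(0,[X,Y]).
\]
The pair $(\tau,X)$ stands for the field $\tau\partial_t+X$. The \emph{strong accessibility algebra} is $\fg=\{X:(0,X)\in\fl\}$. It is spanned by the differences $f_y-f_0$ and the iterated brackets of the $f_y$, and $(1,X)\in\fl$ if and only if $X\in f_0+\fg$. The system is \emph{strongly accessible} if $\fg$ spans the tangent space at every point. For linear systems this is controllability.

We rely on the following three known results.

\begin{proposition}[\cite{Nagano,SJ}]\label{p.nagano}
The orbits of a Lie algebra of analytic vector fields are connected, weakly embedded analytic submanifolds, whose tangent spaces consist of the values of the algebra. The values of an ideal form a space of constant dimension along each orbit.
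\end{proposition}

\begin{proposition}[\cite{Sontag92}]\label{p.sontag}
For a strongly accessible analytic system and $\epsilon>0$, there is a residual set of inputs in $\cC^\infty([0,\epsilon],\R^m)$, called universal, such that the linearization along every corresponding solution defined on $[0,\epsilon]$ is controllable on $[0,\epsilon]$.
\end{proposition}

Controllability on a subinterval suffices. Hence the version of Proposition~\ref{p.sontag} for manifolds follows from the Euclidean one by using countably many charts and subintervals.

\begin{proposition}[Cartan; real case \cite{MT,Shnider}]\label{p.cartan}
A closed, infinite-dimensional primitive Lie algebra of formal vector fields on $\R^d$ contains, in suitable formal coordinates, one of the following algebras in $d$ real or $d/2$ complex variables: all vector fields, all divergence-free fields (in at least two variables), all Hamiltonian fields, or all contact fields.
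\end{proposition}

\section{The Framework}\label{s.frame}

\subsection{Perturbations and Robustness}
The following assumptions hold in the rest of the paper.

\begin{assumption}\label{a.reg}
The regulator evolves on a connected open set $U\subset\R^n$, on which it is strongly accessible. The map $f$ is analytic on $U\times\R^m$, and $h_c$ is smooth.
\end{assumption}

\begin{assumption}\label{a.loop}
The map $s$ and the nominal plant $F^\circ=(f_p^\circ,h_p^\circ)$ are smooth. The nominal closed loop has a $T$-periodic solution $(w^\circ,x_p^\circ,z^\circ)$ such that:
\begin{enumerate}
\item $w^\circ$ is nonconstant, with least period $T$;
\item the linearization of the $(x_p,z)$-equations along it is exponentially stable;
\item the loop $z^\circ$ is contractible in $U$.
\end{enumerate}
\end{assumption}

The last item is automatic if $U$ is $\R^n$ or a ball. We denote the nominal input and output by $u^\circ$ and $y^\circ$.

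Fix any $r\in\{1,2,\dots,\infty\}$. Let $\cF$ be the set of all $\cC^r$ pairs $F=(f_p,h_p)$, with the topology of $\cC^r$ convergence on a compact neighborhood of the curve $(w^\circ,x_p^\circ,u^\circ)$. None of the results depends on $r$.

For $F$ close to $F^\circ$, the period map of the closed loop driven by $w^\circ$ is a contraction of a fixed neighborhood of $(x_p^\circ(0),z^\circ(0))$, in a suitable norm. Its fixed point gives a periodic orbit, which is the limit set of that neighborhood. Let $y_F$ be the corresponding output. For a small neighborhood $\cN$ of $F^\circ$, the set of possible steady-state outputs is then
\[
\cY(\cN)=\{y_F(\cdot+t): F\in\cN,\ t\in\R\}.
\]
The next definition specializes that of \cite{BAM} to this situation.

\begin{definition}[Robust Property]
A \emph{property} is any set $\cP\subset\cC^0_T$. The regulator \emph{achieves $\cP$ robustly} if $\cY(\cN)\subset\cP$ for some neighborhood $\cN$ of $F^\circ$.
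\end{definition}

\subsection{Exact Steady-State Properties}
A strict inequality that holds nominally, such as $\max|e|<\epsilon$, is robust by continuity alone. An internal model principle must concern properties that behave as equalities.

\begin{definition}[Codimension and Exactness]
A \emph{sheet of codimension $j\ge0$} is a nonempty set $\{y\in\cU:\Lambda(y)=0\}$, where $\cU$ is open in $\cC^\infty_T$ and $\Lambda$ is a $\cC^1$ submersion into $\R^j$, defined on an open subset of some $\cC^\ell_T$, $\ell<\infty$, containing $\cU$. We denote by $\codim\cP$ the least codimension of a sheet contained in $\cP$, or $\infty$ if there is none. The property $\cP$ is \emph{exact} if $\codim\cP\ge1$.
\end{definition}

Thus, $\cP$ is exact precisely when it contains no nonempty open subset of $\cC^\infty_T$. No linearity or regularity is asked of $\cP$. Its codimension counts the independent equalities that it imposes.

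\begin{example}
The property $e=0$ has infinite codimension. The vanishing of the mean and of the first $d$ harmonics of $e$ has codimension $(2d+1)n_e$. Prescribing the energy of $e$, its peak value, or the amplitude of one of its harmonics gives further exact properties.
\end{example}

\subsection{Poles of a Nonlinear Regulator}
For $z\in U$, define
\begin{align*}
\cA(z)&=\{DX(z): X\in f_0+\fg,\ X(z)=0\},\\
\fh(z)&=\{DX(z): X\in\fg,\ X(z)=0\}.
\end{align*}
By strong accessibility, $\cA(z)$ is a nonempty affine space of matrices with direction $\fh(z)$. Taking brackets of fields that vanish at $z$ shows that $\fh(z)$ is a Lie algebra and that $[\cA(z),\fh(z)]\subset\fh(z)$.

\begin{definition}[Poles]
The \emph{poles} of the regulator are the roots, with multiplicity, of the monic greatest common divisor $\chi$ of the characteristic polynomials of the matrices in $\cA(z)$. A pole is \emph{resonant} if it lies in $(2\pi i/T)\Z$. The number of resonant poles is denoted by $N_T$.
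\end{definition}

Fix $z_*\in U$ and $A\in\cA(z_*)$. Let $H$ be the connected matrix group with Lie algebra $\fh=\fh(z_*)$. A \emph{periodic pair} is an input $y\in\cC^0_T$ together with a $T$-periodic solution $z$ of $\dot z=f(z,y)$. Its \emph{monodromy} is $M=\Phi(T)$, where from now on
\[
\dot\Phi=D_zf(z(t),y(t))\,\Phi,\qquad\Phi(0)=I.
\]

\begin{lemma}\label{l.transport}
For each $z\in U$ there is an invertible $\Psi$ with $\cA(z)=\Psi\cA(z_*)\Psi^{-1}$. In particular, the poles do not depend on $z$. Moreover, the monodromy of each periodic pair whose loop is contractible in $U$ is similar to $he^{TA}$ for some $h\in H$.
\end{lemma}

The proof, which uses only Assumption~\ref{a.reg}, is in Appendix~\ref{ap.transport}.

\begin{example}[Linear Regulators]
For a controllable linear regulator, $\fg$ consists of the constant fields. Hence $\fh=0$, $A$ is the state matrix, and the poles are its eigenvalues.
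\end{example}

\begin{example}[Regulators without Poles]\label{ex.none}
The Duffing model $\ddot\eta=-\eta-\eta^3+e$ has an equilibrium at $\eta=c$ for $e=c+c^3$, with eigenvalues $\pm i\sqrt{1+3c^2}$. These vary with $c$, so there is no pole. Equilibria alone do not always decide the matter. For $\dot z=e+z^2e^3$, every equilibrium has $e=0$ and eigenvalue $0$. Yet $f_0=0$ and $\fg$ contains $[\partial_z,z^2\partial_z]=2z\partial_z$, so again there is no pole.
\end{example}

\begin{example}[The Regulator \eqref{screw}]\label{ex.screw}
Write $(\Omega,c)$ for the field $\Omega\times z+c$. Then $f_0=(v_3,0)$, and $\fg$ contains $g=(v_1,b)$ as well as $g+(\ad f_0)^2g=(0,v_3)$. Further brackets give all infinitesimal rigid motions. Hence $\cA(z)=\mathfrak{so}(3)$, and there is one simple pole, at $0$.

Suppose that a smooth function $\pi$ on an open set obeys $\frac{d}{dt}\pi(z)=K\pi(z)+\beta(e)$ for a matrix $K$. Then $D\pi\,X-K\pi$ is constant for each $X\in f_0+\fg$. Differentiating at a zero of $X$ gives $D\pi(z)A'=KD\pi(z)$ for all $A'\in\mathfrak{so}(3)$. Comparing with $A'=0$ yields $D\pi=0$.
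\end{example}

\section{Regulators with Resonant Poles}\label{s.count}

\subsection{The Number of Robust Constraints}
Define
\begin{equation}\label{kT}
k_T=\min_{h\in H}\dim\ker\big(he^{TA}-I\big).
\end{equation}

\begin{theorem}\label{t.count}
Under Assumptions~\ref{a.reg} and~\ref{a.loop}, the largest codimension of a property that the regulator achieves robustly is $k_T$. Moreover,
\begin{equation}\label{bounds}
\min\{1,N_T\}\le k_T\le N_T.
\end{equation}
In particular, the regulator robustly achieves some exact property if and only if it has a resonant pole.
\end{theorem}

The plant, the map $h_c$ and the nominal trajectory do not enter \eqref{kT}. Their only role is to provide a stable steady state. The inequality $k_T\le N_T$ is the counterpart of the multiplicity requirement of the linear theory. For instance, robustly cancelling the mean and $d$ harmonics of $e$ takes at least $(2d+1)n_e$ resonant poles. At the other extreme, the regulators of Example~\ref{ex.none} robustly achieve no exact property at all: arbitrarily small plant perturbations make the steady-state output fill an open set of smooth periodic signals.

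The proof of Theorem~\ref{t.count} uses three lemmas, proved in Appendices~\ref{ap.count}--\ref{ap.generic}. The first is algebraic. Let
\[
k_0=\min_{A'\in\cA(z_*)}\dim\ker A'.
\]

\begin{lemma}\label{l.count}
For every $T>0$, the bounds \eqref{bounds} hold and $k_T\ge k_0$. Moreover, $k_T=k_0$ outside a discrete set of periods.
\end{lemma}

Let $\Gamma(z_0,y)=z(T)-z_0$, where $z$ is the solution of $\dot z=f(z,y)$ starting at $z_0$. This is a smooth map on an open subset of $\R^n\times\cC^0_T$. We identify its zeros with the periodic pairs. At a zero,
\begin{equation}\label{dGamma}
D\Gamma(\delta z,\delta y)=(M-I)\delta z+M\!\int_0^T\!\Phi^{-1}D_yf\,\delta y\,dt.
\end{equation}
The second lemma says that the plant can be perturbed so as to produce any nearby periodic motion of the regulator.

\begin{lemma}\label{l.realize}
The differential $D\Gamma$ is onto at the nominal pair and at its time shifts. For every $\cN$ there is a neighborhood of $(z^\circ(0),y^\circ)$ in $\R^n\times\cC^\infty_T$ in which $\Gamma(z_0,y)=0$ implies $y\in\cY(\cN)$.
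\end{lemma}

The third says that these motions attain the minimum in \eqref{kT}.

\begin{lemma}\label{l.generic}
Every neighborhood of $(z^\circ(0),y^\circ)$ in $\R^n\times\cC^\infty_T$ contains a periodic pair with $\dim\ker(M-I)=k_T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t.count}]
Enlarging a property cannot increase its codimension. In view of Lemma~\ref{l.count}, it thus suffices to show that $\codim\cY(\cN)=k_T$ for all small $\cN$.

\emph{Upper bound.} Take a pair $(\bar z,\bar y)$ as in Lemma~\ref{l.generic}, in the interior of the neighborhood of Lemma~\ref{l.realize} and so close to the nominal pair that $D\Gamma$ is onto. Let $E$ be a complement of $\ker(M-I)$, and let $\Pi$ be a projection onto the range of $M-I$. By the implicit function theorem, the equation $\Pi\,\Gamma(\bar z+c,y)=0$ defines a smooth map $c(y)\in E$ near $\bar y$, with $c(\bar y)=0$. The map
\[
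\Lambda(y)=(I-\Pi)\,\Gamma(\bar z+c(y),y)
\]
takes values in a space of dimension $k_T$. Its differential at $\bar y$ is $(I-\Pi)D_y\Gamma$, which is onto. Each zero $y$ of $\Lambda$ gives a periodic pair $(\bar z+c(y),y)$. By Lemma~\ref{l.realize}, the zeros in a small $\cC^\infty_T$-neighborhood of $\bar y$ belong to $\cY(\cN)$. They form a sheet of codimension $k_T$.

\emph{Lower bound.} The time shifts of the nominal pair form a compact set. Hence they have an open neighborhood $\cW\subset\R^n\times\cC^0_T$ with two properties: the periodic pairs in $\cW$ have contractible loops, and there is a finite-dimensional $V\subset\cC^\infty_T$ such that $D\Gamma$ maps $\R^n\times V$ onto $\R^n$ throughout $\cW$. For small $\cN$, each member of $\cY(\cN)$ is the input of a periodic pair in $\cW$.

Suppose that $\cY(\cN)$ contains a sheet of codimension $j<k_T$, and let $\bar y$ be a point of it. After enlarging $V$, the sheet meets $\bar y+V$, near $\bar y$, in a $\cC^1$ manifold $S$ of dimension $\dim V-j$. The periodic pairs in $\cW$ with input in $\bar y+V$ form a smooth manifold $\cM$ of dimension $\dim V$, whose projection on $\bar y+V$ contains $S$. By \eqref{dGamma}, the kernel of the differential of this projection is $\ker(M-I)\times\{0\}$. By Lemma~\ref{l.transport}, the projection therefore has rank at most $\dim V-k_T$ everywhere.

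Compose the projection with an affine map onto $\R^{\dim V-j}$ whose restriction to $S$ is a local diffeomorphism at $\bar y$. The resulting smooth map has only critical points, while its image has nonempty interior. This contradicts Sard's theorem.
\end{proof}

\begin{remark}[On Accessibility]
If strong accessibility fails, one can take for $U$ the orbit of the fields $f_y$ through $z^\circ(0)$. The perturbed steady states lie in this orbit, by uniqueness of the fixed point. On it, $\fg$ has constant codimension $0$ or $1$ by Proposition~\ref{p.nagano}. In the second case, the one-form that vanishes on $\fg$ and equals $1$ on $f_0$ is closed. Its value on $\delta z$ is then conserved by the linearized closed loop, against Assumption~\ref{a.loop}. So the regulator is strongly accessible on its orbit. The proofs apply there, with the frame bundle in place of $U\times GL(n)$, provided that $z^\circ$ is contractible in the orbit.
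\end{remark}

\subsection{Uncertain Periods and Regulators of Least Order}
Replace $s$ by $(T/T')s$. For $T'$ close to $T$, Assumption~\ref{a.loop} persists with period $T'$. Theorem~\ref{t.count} and Lemma~\ref{l.count} then give the following.

\begin{corollary}\label{c.period}
For all $T'$ close to $T$, the regulator robustly enforces at least $k_0$ constraints. Except for isolated values of $T'$, it enforces exactly $k_0$. Hence it robustly achieves an exact property for every period close to $T$ if and only if $0$ is a pole, that is, if and only if no field in $f_0+\fg$ has a nondegenerate zero.
\end{corollary}

By \eqref{bounds}, a regulator cannot enforce more constraints than it has states. The case of equality is rigid.

\begin{corollary}\label{c.group}
We have $k_T=n$ if and only if $\dim\fg=n$ and $e^{TA}=I$. In this case the regulator is locally equivalent to a system
\begin{equation}\label{group}
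\dot z=X(z)+\sum_{j=1}^n\varphi_j(y)Y_j(z)
\end{equation}
on an $n$-dimensional Lie group, where the $Y_j$ are left invariant and $X$ generates a $T$-periodic group of automorphisms.
\end{corollary}

\begin{proof}
By \eqref{kT}, $k_T=n$ means that $\fh=0$ and $e^{TA}=I$. Since brackets lower the order of vanishing, $\fh=0$ holds if and only if no nonzero member of $\fg$ vanishes at $z_*$, that is, $\dim\fg=n$. By Lie's theorems, $\fg$ is then locally the algebra of left-invariant fields of a simply connected group with identity $z_*$. The field $X\in f_0+\fg$ vanishing at $z_*$ acts on $\fg$ as a derivation. Some generator of automorphisms induces the same derivation. The difference of the two fields commutes with $\fg$ and vanishes at $z_*$, so it is zero. Finally, $e^{TA}=I$ gives the periodicity, and $f_y-X\in\fg$ gives \eqref{group}.
\end{proof}

The linear internal model \eqref{lim} is of the form \eqref{group} on the additive group $\R^n$.

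\section{Classification of the Internal Models}\label{s.class}

\subsection{The Internal Model Principle}
We now turn the spectral condition of Theorem~\ref{t.count} into a structural one.

\begin{definition}[Elementary Internal Model]\label{d.im}
The regulator \emph{embeds an elementary internal model of frequency $\omega\in\R$} if, in analytic coordinates $z=(\xi,\eta,\zeta)$ centered at some point of $U$, it reads
\begin{equation}\label{cascade}
\dot\xi=f^1(\xi,y),\ \ \dot\eta=f^2(\xi,\eta,y),\ \ \dot\zeta=f^3(\xi,\eta,\zeta,y),
\end{equation}
where $\xi$ and $\zeta$, but not $\eta$, may be absent, and the middle equation is of one of the following types.
\begin{itemize}
\item[(A)] \emph{Affine type.} Here $\eta\in\R^d$ if $\omega=0$, $\eta\in\C^d$ otherwise, and
\[
\dot\eta=\big(i\omega I+S(\xi,y)\big)\eta+b(\xi,y).
\]
The map $S$ takes values in a real semisimple Lie algebra $\fs$, possibly zero, consisting of singular $d\times d$ matrices.
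\item[(S)] \emph{Semisimple type.} Here $\omega=0$ and
\[
\dot\eta=\textstyle\sum_j\varphi_j(\xi,y)\,Y_j(\eta).
\]
The $Y_j$ span a finite-dimensional, transitive, semisimple Lie algebra $L$ whose isotropy subalgebra contains no Cartan subalgebra of $L$.
\end{itemize}
\end{definition}

The state $\xi$ filters the measurement before it reaches the internal model, and $\zeta$ collects the remaining states. Type (A) with $\fs=0$ is an integrator or a harmonic oscillator. The regulator \eqref{screw} is of type (A) with $\fs=\mathfrak{so}(3)$. The rotations of an odd-dimensional sphere of dimension at least three give type (S).

\begin{theorem}\label{t.imp}
Under Assumptions~\ref{a.reg} and~\ref{a.loop}, the following are equivalent:
\begin{enumerate}
\item the regulator robustly achieves some exact property;
\item it has a resonant pole;
\item it embeds an elementary internal model whose frequency is an integer multiple of $2\pi/T$.
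\end{enumerate}
When they hold, coordinates as in Definition~\ref{d.im} exist around every point of $U$.
\end{theorem}

\begin{example}[All Types Occur]\label{ex.all}
Let $Y_1,\dots,Y_m$ be a real basis of $L$ for type (S). For type (A), let them be a real basis of the affine fields with linear part in $\fs$. In real coordinates put $B=[Y_1(0)\ \cdots\ Y_m(0)]$, which has full row rank. Consider
\[
\dot\eta=i\omega\eta+\textstyle\sum_jy_jY_j(\eta),\qquad u=-y-B^\top\eta,
\]
and the plant $\dot y=u+q(w)$. The function $|y|^2+|\eta|^2$ and LaSalle's principle show that the linearization at the origin is Hurwitz. For a periodic exosystem and a small smooth $q$, both assumptions thus hold with $U$ a small ball.
\end{example}

Theorem~\ref{t.imp} follows from Theorem~\ref{t.count} and the next proposition, because $0$ is resonant for every period. The proposition also shows that the condition of Corollary~\ref{c.period} amounts to embedding an elementary internal model of frequency zero.

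\begin{proposition}\label{p.class}
Let Assumption~\ref{a.reg} hold. If the regulator embeds an elementary internal model of frequency $\omega$, then $i\omega$ is a pole. Conversely, if $i\omega$ is a pole, then around each point of $U$ the regulator embeds an elementary internal model of frequency $\omega$ or $0$.
\end{proposition}

\subsection{From Poles to Cascades}
We need a cascade decomposition that keeps track of the time component $\tau$. Its proof is in Appendix~\ref{ap.split}.

\begin{lemma}\label{l.split}
Let $\fl$ be a Lie algebra of pairs $(\tau,X)$, with $X$ analytic on a fixed neighborhood of $0$, whose members with $\tau=0$ form a transitive algebra. Let $\fp$ be a subalgebra containing $\fl_0=\{(\tau,X)\in\fl:X(0)=0\}$, and let $N$ be its local orbit through $0$. Then there are analytic coordinates $(\xi,\nu)$, $\nu\in N$, in which each $(\tau,X)\in\fl$ reads
\begin{equation}\label{split}
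\dot\xi=a_X(\xi),\qquad\dot\nu=\textstyle\sum_\alpha\xi^\alpha W_\alpha(\nu),
\end{equation}
with $(\tau,W_0)\in\fp$ and $(0,W_\alpha)\in\fp$ for all multi-indices $\alpha\ne0$. Moreover, $(\tau,X)\in\fp$ if and only if $a_X(0)=0$, and then $W_0=X$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p.class}]
Assume \eqref{cascade} with type (A). Consider the pairs $(\tau,X)$ in which $X$ is triangular as in \eqref{cascade} and has $\eta$-component $(i\tau\omega I+S(\xi))\eta+b(\xi)$, with $S(\xi)\in\fs$. They form a Lie algebra, which therefore contains $\fl$. Each matrix in $\cA(0)$ is thus block triangular, with a diagonal block $i\omega I+S$ in which $S$ is singular. So $i\omega$ is a pole.

For type (S), the same argument gives a diagonal block $DY(0)$ with $Y\in L_0$. If this block were invertible, $L_0$ would contain the generalized null space of $\ad Y$. Every such space contains a Cartan subalgebra of $L$, since the minimal ones are the Cartan subalgebras \cite{Barnes}. Hence the block is singular, and $0$ is a pole.

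Conversely, let $\lambda=i\omega$ be a pole, and place any chosen point of $U$ at the origin.

\emph{Step 1: selection of a primitive layer.} As $\fl_0$ has codimension $n$ in $\fl$, there is a chain of subalgebras
\[
\fl=\fp_0\supset\fp_1\supset\dots\supset\fp_J=\fl_0,
\]
each maximal in the preceding one. Say that $\fp_j$ \emph{carries} $\lambda$ if $\lambda$ is an eigenvalue of $-\ad(1,X)$ on $\fl/\fp_j$ for every $(1,X)\in\fp_j$. Then $\fp_J$ carries $\lambda$ and $\fp_0$ does not. Let $\fq$ be the first member of the chain that carries $\lambda$, and let $\fp$ be its predecessor.

Apply Lemma~\ref{l.split} to $\fp\subset\fl$. Since $\fl_0$ has a member with $\tau=1$, the members of $\fp$ with $\tau=0$ are transitive on $N$. We may therefore apply the lemma again, on $N$, to $\fq\subset\fp$. This splits $\nu$ as $(\eta,\zeta)$, in such a way that the $\eta$-component of each field $W$ of $\fp$ is a field $\varrho(W)$ depending on $\eta$ only. We obtain \eqref{cascade}, and each member of $\fl$ has $\eta$-component
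\begin{equation}\label{layer}
\textstyle\sum_\alpha\xi^\alpha\varrho(W_\alpha)(\eta).
\end{equation}
The $\xi$-subsystem and the $(\xi,\eta)$-subsystem are strongly accessible. The members of $\fl$ whose projections on them vanish at the origin form $\fp$ and $\fq$, respectively. Thus $\lambda$ is a pole of the second subsystem and not of the first. Put
\[
\mathfrak b=\{(\tau,\varrho(X)):(\tau,X)\in\fp\},
\]
and let $L$ be the algebra of the fields $\varrho(X)$. It is primitive, because $\fq$ is maximal in $\fp$.

\emph{Step 2: the layer has a pole.} We claim that the matrices of the nonempty affine space
\[
\cB=\{DY(0):(1,Y)\in\mathfrak b,\ Y(0)=0\}
\]
have a common eigenvalue $\mu\in\{0,\lambda\}$. Otherwise $\det B$ and $\det(\lambda I-B)$ are nonzero polynomials on $\cB$, and so is their product. Hence there is $(1,X)\in\fq$ such that neither $0$ nor $\lambda$ is an eigenvalue of $D\varrho(X)(0)$.

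Take any $(1,X')\in\fp$ and set $X_\epsilon=X+\epsilon(X'-X)$. For small $\epsilon$, the field $\varrho(X_\epsilon)$ has a zero $\eta_\epsilon$ near $0$, at which $\lambda$ is not an eigenvalue of its Jacobian. The $(\xi,\eta)$-component of $X_\epsilon$ vanishes at $(0,\eta_\epsilon)$. Its Jacobian there is block triangular, with diagonal blocks $Da_{X_\epsilon}(0)$ and $D\varrho(X_\epsilon)(\eta_\epsilon)$. By Lemma~\ref{l.transport}, the poles of the $(\xi,\eta)$-subsystem can be computed at this point. Therefore
\[
\det\big(\lambda I-Da_{X_\epsilon}(0)\big)=0
\]
for all small $\epsilon$. The left side is a polynomial in $\epsilon$, so it vanishes at $\epsilon=1$ too. As $X'$ is arbitrary, $\fp$ carries $\lambda$. This contradiction proves the claim.

For $Y\in[L,L]$ we have $(0,Y)\in\mathfrak b$. If also $Y(0)=0$, then $\det(B+cDY(0)-\mu I)=0$ for all $B\in\cB$ and $c\in\R$. The leading coefficient in $c$ gives
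\begin{equation}\label{singular}
\det DY(0)=0\quad\text{for all }Y\in[L,L]\cap L_0.
\end{equation}

\emph{Step 3: $L$ is finite dimensional.} Otherwise, Proposition~\ref{p.cartan} applies to the closure of $L$ among formal vector fields. Each algebra listed there contains a field with a nondegenerate zero at $0$ that lies in a semisimple subalgebra. Indeed, one can take, respectively: the Euler field, in the projective algebra; an invertible traceless linear field; an invertible Hamiltonian linear field; the weighted Euler field, with weights $1,\dots,1,2$, in the projective contact algebra.

Such a field is a finite sum of brackets. Replace each factor of these brackets by a member of $L$ with the same $2$-jet. This yields a member of $[L,L]$ with a nondegenerate zero at $0$, against \eqref{singular}.

Hence $\dim L<\infty$. By \eqref{layer}, $f^2(\xi,\cdot,y)$ is then a linear combination of a basis of $L$, with coefficients analytic in $(\xi,y)$.

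\emph{Step 4: the semisimple case.} If $L$ is semisimple, then $[L,L]=L$. Suppose that $L_0$ contains a Cartan subalgebra $\mathfrak c$ of $L$. A regular element of $\mathfrak c$ acts invertibly on $L/\mathfrak c$, hence on $L/L_0$, against \eqref{singular}. So the $\eta$-equation is of type (S).

\emph{Step 5: the affine case.} If $L$ is not semisimple, it has a nonzero abelian ideal $\fv$. This ideal is not contained in $L_0$, so $L=L_0+\fv$ by maximality. Then $\fv\cap L_0$ is an ideal of $L$, and hence zero. Thus $\fv$ is spanned by a commuting frame, and we can choose $\eta$ so that $\fv$ consists of the constant fields. Since $[L_0,\fv]\subset\fv$, the fields in $L_0$ are linear. By maximality, they act irreducibly. If $L_0=0$ we have type (A) with zero frequency and $\fs=0$.

Suppose that $L_0\neq0$. An irreducible linear Lie algebra is reductive, so $L_0=\fs\oplus\fz$ with $\fs$ semisimple and $\fz$ central. We have $\fs=[\fs,\fs]$ and $\fv=[L_0,\fv]$, so both lie in $[L,L]$. By \eqref{singular}, the matrices of $\fs$ are singular. By Schur's lemma, $\fz$ acts by real scalars, or by complex scalars for a complex structure commuting with $\fs$.

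Write a member of $\mathfrak b$ as $(\tau,(c+S)\eta+b)$, with $c\in\fz$ and $S\in\fs$. Since $(0,S\eta+b)\in\mathfrak b$, also $(\tau,c\eta)\in\mathfrak b$. For $\tau=1$, Step 2 gives $c\in\{\mu,\bar\mu\}$. These values of $c$ form an affine set, so there is only one. After conjugating the complex structure if necessary, it is $\mu$. By linearity, $c=\tau\mu$ on all of $\mathfrak b$. For the pair $(1,f_y)$, the scalar part in \eqref{layer} is therefore $\mu$ for $\alpha=0$, and zero for $\alpha\ne0$. This is type (A), with frequency $\omega$ or $0$.
\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Regulator} & \textbf{Poles} & \textbf{Robust constraints}\\
\hline
Linear & spectrum of $A$ & $\dim\ker(e^{TA}-I)$\\
\hline
Lie group model \eqref{group} & $n$, all resonant & $n$\\
\hline
Rigid-motion model \eqref{screw} & $0$ (simple) & $1$, for every $T$\\
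\hline
Example~\ref{ex.none} & none & none\\
\hline
\end{tabular}
\caption{Poles and number of robustly enforced constraints, under Assumptions~\ref{a.reg} and~\ref{a.loop}.}
\label{table}
\end{table}

\section{Conclusions}
For analytic, strongly accessible regulators at an exponentially stable, contractible periodic steady state, the internal model principle holds without reference to a particular control goal. Some exact property is robust if and only if the regulator has a pole at a harmonic of the exosystem, and each constraint requires one such pole. The pole need not come from a linear subsystem, but it always entails one of the units of Definition~\ref{d.im}. Table~\ref{table} collects the examples.

The classification is local, and it exhibits one elementary unit, not one for each constraint. Three questions remain open:
\begin{enumerate}
\item Noncontractible loops, such as those of phase-locked regulators, bring in other components of the group $\widetilde H$ of Appendix~\ref{ap.transport}. The corresponding mechanisms are not classified here.
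\item Aperiodic steady states and nonanalytic regulators are not covered.
\item Theorem~\ref{t.count} counts the constraints enforced by a given regulator. It does not decide whether a prescribed nonlinear constraint is enforced by some regulator.
\end{enumerate}

\appendix

\subsection{Proof of Lemma~\ref{l.transport}}\label{ap.transport}
On $U\times GL(n)$ define the fields
\[
\widehat X(z,\Psi)=(X(z),DX(z)\Psi),\qquad R(z,\Psi)=(0,\Psi A).
\]
The lift $X\mapsto\widehat X$ preserves brackets. Lifted fields are invariant under right multiplication of $\Psi$, so they commute with $R$. Hence $(\tau,X)\mapsto\widehat X-\tau R$ is a homomorphism on $\fl$. Let $Q$ be the orbit of its image through $(z_*,I)$. The system
\begin{equation}\label{lift}
\dot z=f(z,y),\qquad\dot\Psi=D_zf(z,y)\Psi-\Psi A
\end{equation}
leaves $Q$ invariant, and its strong accessibility algebra is the lift $\widehat\fg$ of $\fg$.

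Since $A\in\cA(z_*)$, the image of some pair $(1,X)$ vanishes at $(z_*,I)$. Thus $\widehat\fg$ spans the tangent space of $Q$ at that point, and by Proposition~\ref{p.nagano} at every point. So \eqref{lift} is strongly accessible on $Q$, and $Q$ is an orbit of $\widehat\fg$.

Right multiplications permute the orbits of $\widehat\fg$. Therefore
\[
\widetilde H=\{h:(z_*,h)\in Q\}=\{h:Qh=Q\}
\]
is a group, and the nonempty fibers of the submersion $Q\to U$ are cosets $\Psi\widetilde H$. The tangent space of $\widetilde H$ at $I$ is $\fh$. Hence $\widetilde H$ is a Lie group with identity component $H$. The flows of $\fg$ act transitively on $U$, and they lift to $Q$ because the equation for $\Psi$ is linear. So $Q\to U$ is onto, and it is a principal $\widetilde H$-bundle.

At $(z,\Psi)\in Q$, the tangent space of the fiber equals both $\Psi\fh$ and $\fh(z)\Psi$. It also contains $A'\Psi-\Psi A$ for each $A'\in\cA(z)$. It follows that $\Psi^{-1}\cA(z)\Psi=A+\fh=\cA(z_*)$.

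Finally, take a periodic pair and a point $(z(0),\Psi_0)\in Q$. The corresponding solution of \eqref{lift} has $\Psi(t)=\Phi(t)\Psi_0e^{-tA}$. If the loop is contractible, homotopy lifting shows that $\Psi(T)$ lies in the same component of the fiber as $\Psi_0$. Thus, for some $h\in H$,
\begin{equation}\label{mono}
\Psi(T)=\Psi_0h,\quad\text{that is,}\quad\Psi_0^{-1}M\Psi_0=he^{TA}.
\end{equation}
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l.count}}\label{ap.count}
Write $\cA=A+\fh$. We make two observations, both based on $[A,\fh]\subset\fh$.

First, $e^{tA'}\in He^{tA}$ for all $A'\in\cA$ and $t\in\R$. Indeed, $g(t)=e^{tA'}e^{-tA}$ satisfies $g^{-1}\dot g=e^{tA}(A'-A)e^{-tA}\in\fh$.

Second, let $(h,t)\in H\times\R$ be close to $(I,0)$, with $t\ne0$. The Baker--Campbell--Hausdorff formula gives $he^{tA}=\exp(tA+B)$ with $B\in\fh$ small. Hence
\begin{equation}\label{bch}
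he^{tA}=e^{tA'},\quad\text{with $A'\in\cA$ and $tA'$ small.}
\end{equation}

Let $\lambda_1,\lambda_2,\dots$ be the poles. By \eqref{bch}, the characteristic polynomial of $he^{tA}$ is divisible by $\prod_j(x-e^{t\lambda_j})$ on an open subset of $H\times\R$. The remainder of this division is analytic on the connected manifold $H\times\R$, so it vanishes identically. If $N_T\ge1$, every matrix $he^{TA}$ thus has the eigenvalue $1$, and $k_T\ge1$.

Next, write $\det(\lambda I-A')=\chi(\lambda)\,q(A',\lambda)$. For each fixed $\lambda$, the polynomial $q(\cdot,\lambda)$ is not identically zero on $\cA$, by the definition of $\chi$. As $(2\pi i/T)\Z$ is countable, there is $A'\in\cA$ for which $q(A',\cdot)$ has no root in this set. The eigenvalue $1$ of $e^{TA'}$ then has algebraic multiplicity $N_T$. By the first observation, $k_T\le N_T$.

Finally, the maximal rank of $he^{tA}-I$ on $H\times\R$ is attained on a dense open set. It is therefore attained at a point where \eqref{bch} holds, and there it equals $\rank A'$. Conversely, each $A'\in\cA$ occurs in \eqref{bch} for small $t$. So the maximal rank is $n-k_0$, and $k_T\ge k_0$. Fix an $h$ for which this rank is attained. Some minor of order $n-k_0$ is then a nonzero analytic function of $t$, and $k_T=k_0$ outside its zeros. \hfill$\blacksquare$

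\subsection{Proof of Lemma~\ref{l.realize}}\label{ap.realize}
Suppose that a row vector $p\ne0$ annihilates the range of \eqref{dGamma} at the nominal pair. Then $pM=p$ and $p\,\Phi(t)^{-1}D_yf=0$ for all $t$. The function $p\,\Phi(t)^{-1}$ is periodic, and $p\,\Phi(t)^{-1}\delta z(t)$ is constant along every solution of the linearized closed loop. This contradicts exponential stability. The same argument applies to the time shifts.

The curve $w^\circ$ is a smooth embedding of $\R/T\Z$. On a tubular neighborhood of it, choose a smooth map $\vartheta$ into $\R/T\Z$ with $\vartheta(w^\circ(t))=t$. Choose also a smooth function $\kappa$, compactly supported in that neighborhood and equal to $1$ on the curve. Given a periodic pair $(z,y)$ with $y$ smooth, put $u=h_c(z,y)$ and
\begin{align*}
d_1&=f_p^\circ(w^\circ,x_p^\circ,u^\circ)-f_p^\circ(w^\circ,x_p^\circ,u),\\
d_2&=y-y^\circ.
\end{align*}
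Define a perturbed plant $F$ by
\[
f_p=f_p^\circ+\kappa(w)\,d_1(\vartheta(w)),\quad h_p=h_p^\circ+\kappa(w)\,d_2(\vartheta(w)).
\]
Then $(w^\circ,x_p^\circ,z)$ is a periodic solution of the perturbed closed loop, with output $y$.

As $(z(0),y)$ tends to $(z^\circ(0),y^\circ)$ in $\R^n\times\cC^\infty_T$, the functions $d_1$ and $d_2$ tend to zero with all their derivatives. For pairs close enough to the nominal one, we thus have $F\in\cN$. Uniqueness of the fixed point of the period map then gives $y=y_F$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l.generic}}\label{ap.generic}
Smooth periodic functions that vanish near $t=0$ are dense in $L^1(0,T)$. By \eqref{dGamma} and Lemma~\ref{l.realize}, there are therefore $\epsilon\in(0,T)$ and a finite-dimensional space $V\subset\cC^\infty_T$ of functions vanishing on $[0,\epsilon]$, such that $D\Gamma$ maps $\R^n\times V$ onto $\R^n$ at the nominal pair.

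Apply Proposition~\ref{p.sontag} to the system \eqref{lift} on $Q$. It gives $y^1\in\cC^\infty_T$, arbitrarily close to $y^\circ$, whose restriction to $[0,\epsilon]$ is universal. By the implicit function theorem, there are $z_0$ close to $z^\circ(0)$ and a small $v\in V$ with $\Gamma(z_0,y^1+v)=0$. The input $y^2=y^1+v$ is still universal on $[0,\epsilon]$. The corresponding loop is close to $z^\circ$, and hence contractible.

Choose $(z_0,\Psi_0)\in Q$. By \eqref{mono}, the input $y^2$ steers this point in time $T$ to $(z_0,\Psi_0\bar h)$, with $\bar h\in H$. By universality, the map from inputs to endpoints in $Q$ is a submersion at $y^2$. By $L^1$-density, it remains so when the variations are restricted to a suitable finite-dimensional subspace of $\cC^\infty_T$.

Consequently, for each $h\in H$ close to $\bar h$, some input close to $y^2$ in $\cC^\infty_T$ steers $(z_0,\Psi_0)$ to $(z_0,\Psi_0h)$. This input and $z_0$ form a periodic pair with monodromy $\Psi_0he^{TA}\Psi_0^{-1}$. Since $H$ is connected and analytic, the minimum in \eqref{kT} is attained on a dense subset of $H$. Choosing $h$ in this subset ends the proof. \hfill$\blacksquare$

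\end{document}
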